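# The Inner-Product Complexity of Penalized Cox Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Achab, Guilloux, Gaïffas and Bacry (2015) carried variance reduction over to the Cox partial likelihood by estimating each risk-set average with Monte Carlo. They compared solvers by the number of inner products between a feature vector and a parameter. We determine how small this number can be made by methods that sample only part of the cohort.

With $n$ patients, an elastic-net penalty and condition number $\kappa\le\sqrt n$, every randomized algorithm needs $\tilde\Omega(n\kappa^{1/4})$ inner products to reach constant accuracy. This holds even if it may also read a small constant fraction of the feature vectors and form about $n/\kappa^{7/4}$ arbitrary weighted sums of them. Under the same rules, logistic regression needs only $O(n\log(1/\varepsilon))$ inner products for accuracy $\varepsilon$.

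A doubly stochastic method with a sketched proposal attains the bound up to logarithms. The optimal exponent is therefore $1/4$, below the exponent $1/3$ of ball acceleration and of matrix-vector complexity.

**Keywords.** Oracle Complexity, Lower Bounds, Survival Analysis, Variance Reduction, Adaptive Sensing

## 1 Introduction

The proportional hazards model of Cox (1972) is fitted by comparing each patient who fails with all the patients still under observation. In a large cohort, these comparisons dominate the cost. Patient $j\in[n]$ has features $x_j\in\mathbb R^d$ with $\|x_j\|\le1$ and an observed time $y_j$. Write $D$ for the set of failures and $R_i=\{j:y_j\ge y_i\}$ for the risk sets. The penalized estimator minimizes

$$
F=f+h,\qquad f=\frac1{|D|}\sum_{i\in D}f_i,\qquad f_i(\theta)=\log\sum_{j\in R_i}e^{(x_j-x_i)^\top\theta}. \tag{1}
$$

Each $f_i$ is convex and $1$-smooth, so a $\mu$-strongly convex penalty $h$ gives the condition number $\kappa=1/\mu$.

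In empirical risk minimization (ERM), each $f_i$ involves one example. Prox-SVRG (Xiao and Zhang, 2014) then gains a constant factor in accuracy from one pass over the data and $O(\kappa)$ sampled examples. Conditioning affects the sampled work and leaves the number of passes unchanged.

For (1), the gradient of a single term is an expectation:

$$
\nabla f_i(\theta)=\mathbb E_{j\sim\pi^i_\theta}[x_j-x_i],\qquad \pi^i_\theta(j)\propto e^{x_j^\top\theta}\quad(j\in R_i).
$$

The 2SVRG algorithm of Achab et al. (2015) estimates this expectation by a Markov chain or by importance sampling inside Prox-SVRG. It keeps a linear rate per phase, provided the chains are long enough. To account for the chains, those authors measure cost by the number of inner products $x_j^\top\theta$. This raises the question of whether a better proposal, schedule or outer method could bring the count down to that of ERM.

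We show that it cannot, as long as the method sees most patients only through inner products and a limited number of weighted sums. Up to logarithms, the equivalent of $\kappa^{1/4}$ passes is necessary (Theorem 4.1) and sufficient (Theorem 4.2). The lower bound is the main result. It allows any query points, any computation and unlimited memory.

## 2 Comparison with previous work

**Stochastic solvers for the Cox model.** The rates of Achab et al. (2015) involve constants that describe the error of the Markov chain. The recent rates of Iashchinskaia and Gladin (2026) involve the dispersion of the risk weights. Both are upper bounds, and both sets of constants can grow with the cohort when the weights concentrate on a few patients.

**Black-box lower bounds.** Woodworth and Srebro (2016) settled the complexity of generic finite sums, with an oracle that returns $\nabla f_i$ at unit cost. A log-sum-exp is closer to a maximum. Minimizing a maximum over the unit ball to accuracy $\epsilon$ corresponds, up to logarithms, to $\kappa=\epsilon^{-2}$. For a maximum of $n$ convex functions, Carmon et al. (2021) proved that the leading term of the complexity is $\tilde\Theta(n\epsilon^{-2/3})$, that is, $n\kappa^{1/3}$. Their hard functions are nonlinear, and their lower bound degenerates as the curvature tends to zero. We borrow their idea of a chain whose links are assigned to random components. With linear scores, the links must be hidden by other means.

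**Linear scores.** For matrix games, $\tilde O(\epsilon^{-2/3})$ two-sided matrix-vector products suffice (Karmarkar et al., 2026). Matching lower bounds are given by Kornowski and Shamir (2024) for deterministic algorithms and by Wu and Fang (2026) for randomized ones. That model charges a sampled row as much as a full pass, so these bounds do not limit methods that sample many rows between passes. Clarkson et al. (2012) prove lower bounds for an oracle that returns single entries. Jin et al. (2025) give upper bounds that trade batch queries against sample queries.

**Sketched proposals.** The ingredients of our upper bound are known. Asi et al. (2021) use rejection sampling for softmax gradients. Carmon et al. (2024) enlarge its range with linear sketches, and combine it with an accelerated scheme related to gradient sliding (Lan, 2016) and with the averaged query points of Cutkosky (2019). We adapt this design to (1), charge each sketch coordinate as a pass, and balance the costs.

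**Our setting.** We know of no earlier lower bound superlinear in $n$ for linear scores in a model that allows both full passes and row sampling. Our proof combines pointer chasing (Nisan and Wigderson, 1993) with the difficulty of locating a spike in Gaussian noise by adaptive measurements (Arias-Castro et al., 2013).

## 3 A query model, a hard cohort and a matching algorithm

### 3.1 Counting queries

The algorithm knows the times, the set $D$ and the penalty. It learns about the features through three kinds of adaptive queries, all answered exactly:

- an **inner product** $(j,\theta)\mapsto x_j^\top\theta$;
- a **read** $j\mapsto x_j$;
- a **sum** $p\mapsto\sum_jp_jx_j$, for any $p\in\mathbb R^n$.

It has *budget* $(Q,S,A)$ if it makes at most $Q$ inner products, $S$ reads and $A$ sums. For example, a full gradient costs $n$ inner products and one sum. Once a vector has been read, all further use of it is free. Some limit on $S$ and $A$ is unavoidable, because $n$ reads or $n$ sums reveal the whole data set.

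### 3.2 The hard cohort

Let $n=2N$ and $\ell=\log N$. Set

$$
T=\Big\lfloor\frac{(\kappa/\ell^3)^{1/4}}{400}\Big\rfloor,\qquad L=32T,\qquad \rho=10(\ell L)^{3/2},
$$

$$
\eta=\frac1{768\rho^2\ell},\qquad P=\lceil1/\eta\rceil+1,\qquad d=(L+1)P .
$$

**Paths.** Split the columns $[d]$ into layers $I_0,\dots,I_L$ of size $P$, with $1\in I_0$. Draw independently:

- uniform bijections $\sigma(\cdot,t):[P]\to I_t$ for $0\le t\le L$, subject to $\sigma(1,0)=1$;
- a uniform injection $J:[P]\times[L]\to[N]$.

Path $p$ visits the columns $\sigma(p,0),\dots,\sigma(p,L)$, and its $t$-th link is stored in row $J(p,t)$. Write $\omega=(\sigma,J)$. The matrix $M=M(\omega)\in\mathbb R^{N\times d}$ has rows

$$
M_{J(p,t)}=e_{\sigma(p,t-1)}-e_{\sigma(p,t)},
$$

and its other rows are zero. Put $Y=\rho M+W$, where $W$ is independent of $\omega$ and has independent standard Gaussian entries.

**Patients.** Patients $j=1,\dots,N$ are censored at time $N+1$. The other $N$ patients fail at times $1,\dots,N$ and share a known feature vector $x_0$. The features and the penalty are

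$$
x_j=\frac{Y_j}{2\sqrt d},\qquad x_0=\frac{\rho\,e_1}{8T\ell\sqrt d},\qquad h(\theta)=\lambda\|\theta\|_1+\frac\mu2\|\theta\|^2,\qquad \lambda=\frac{\rho}{40\ell L^2\sqrt d}.
$$

The design can be read as follows, ignoring logarithms. The failures reward a large first coordinate. Each link then forces the next coordinate along path 1 to be almost as large. The $\ell_1$ term prevents the use of the dense noise to escape these constraints.

If the links have strength $\delta=\rho/\sqrt d$, the solution has squared norm about $T^3/\delta^2$. Following the path costs $nT$ inner products, while searching every row for a link costs $n/\delta^2$. The two costs agree when $\delta^2=1/T$, which gives $\kappa\approx T^4$.

The other paths are decoys. Without them, reading a constant fraction of the rows would reveal a constant fraction of path 1, and the gaps could be filled in parallel.

### 3.3 A doubly stochastic algorithm with a sketched proposal

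Let $B\ge4$ bound the norm of a minimizer, and let $\varepsilon\in(0,1]$. Put

$$
\gamma=B^{-1/2},\qquad b_k=(1-\gamma)^{-k}B^2/\log n .
$$

Let $K$ be the first index with $b_K\ge40B^2/\varepsilon$, and let $m=\lceil4K\gamma^2b_K^2/B^2\rceil$.

**Algorithm 1.** Start from $\tilde\theta^0=\tilde v^0=0$. For each phase $k=1,\dots,K$:

1. Set $v_0=\tilde v^{k-1}$.
2. For $s=1,\dots,4m$:
   - compute $w_s=\operatorname{prox}_{\gamma b_kh/(m+s)}\big(\frac{v_0+(m+s-1)v_{s-1}}{m+s}\big)$;
   - set $\bar w_s=\frac1s\sum_{r\le s}w_r$ and $\theta_s=(1-\gamma)\tilde\theta^{k-1}+\gamma\bar w_s$;
   - draw $i$ uniformly from $D$, draw $j$ by Algorithm 2 at $(i,\theta_s)$, and read $x_i$ and $x_j$;
   - set $g_s=\gamma b_k(x_j-x_i)$ and $v_s=w_s-g_s/(m+s)$.
3. Set $\tilde\theta^k=\theta_{4m}$ and $\tilde v^k=v_{4m}$.

Return $\tilde\theta^K$.

The sampler uses a matrix $Z\in\mathbb R^{d'\times d}$ with independent $\mathcal N(0,1/d')$ entries, where $d'=\lceil8\sqrt B\log(320nmK)\rceil$. The vectors $Zx_j$ are computed once, with $nd'$ inner products. The sampler also keeps an *anchor* $a$ and all the scores $x_j^\top a$.

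**Algorithm 2 (sampler at $(i,\theta)$).**

1. If a phase has just begun, or if $\|\theta-a\|>B^{1/4}$, set $a=\theta$ and compute its $n$ scores.
2. Put $\hat z_j=x_j^\top a+(Zx_j)^\top Z(\theta-a)$.
3. Propose $j\in R_i$ with probability proportional to $e^{\hat z_j}$. Accept it with probability $\min\{1,\exp(x_j^\top\theta-\hat z_j-1)\}$. Repeat until acceptance.

## 4 Theoretical guarantees

**Definitions.** We write $\theta^*$ for a minimizer of $F$. A point $\theta$ is *$\varepsilon$-optimal* if $F(\theta)-F(\theta^*)\le\varepsilon$. Unmarked norms are Euclidean, or Frobenius for matrices.

**Assumptions.** Throughout, $n\ge2$, $\|x_j\|\le1$ for all $j$, and $h$ is closed and convex with $h\ge h(0)=0$.

**Theorems.** The first theorem is the lower bound, and the second shows that it is sharp.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$ be even, let $C\log^3n\le\kappa\le\sqrt n$, and let $0\le\mu\le1/\kappa$. Take the times, the penalty and the dimension $d\le9\kappa\log n$ of Section 3.2. For every randomized algorithm with budget*

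$$
Q\le c\,\frac{n\kappa^{1/4}}{\log^{3/4}n},\qquad S\le cn,\qquad A\le c\,\frac{n}{\kappa^{7/4}\log^3n}, \tag{2}
$$

*there are features of norm at most $1$ on which its output is $\frac1{10}$-optimal with probability at most $\frac14$.*

The choice $\mu=1/\kappa$ gives an elastic net with condition number $\kappa$, and $\mu=0$ gives the Lasso.

**Theorem 4.2.** *Suppose that $\|\theta^*\|\le B$ with $B\ge4$. Let $\varepsilon\in(0,1]$ and $\Lambda=\log(nB/\varepsilon)$. With probability at least $\frac34$, Algorithm 1 returns an $\varepsilon$-optimal point within the budget*

$$
Q=O\Big(n\sqrt B\,\Lambda^{3/2}+\frac{B^2\Lambda^2}{\varepsilon^2}\Big),\qquad S=O\Big(\frac{B^2\Lambda^2}{\varepsilon^2}\Big),\qquad A=0 .
$$

Since $i\in R_i$, we have $f\ge0$. If $h$ is $1/\kappa$-strongly convex, it follows that $\|\theta^*\|^2/(2\kappa)\le h(\theta^*)\le F(0)\le\log n$. We may therefore take $B=\sqrt{2\kappa\log n}$, which gives the next statement after enlarging $C$.

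**Corollary 4.3.** *Let $n$ and $\kappa$ be as in Theorem 4.1, and let $C\sqrt{\kappa\log^3n/n}\le\varepsilon\le\frac1{10}$. Allow the numbers of reads and sums in (2). Let $Q^*$ be the least number of inner products that yields an $\varepsilon$-optimal point with probability $\frac34$ on every problem (1) with a $1/\kappa$-strongly convex penalty. Then*

$$
c\,n\kappa^{1/4}\log^{-3/4}n\ \le\ Q^*\ \le\ C\,n\kappa^{1/4}\log^{7/4}n .
$$

**Remark 1 (Separation from ERM).** For logistic regression with the same elastic net, Prox-SVRG uses $O(n\log\frac1\varepsilon)$ inner products, $O(\kappa\log\frac1\varepsilon)$ reads and $O(\log\frac1\varepsilon)$ sums. At $\mu=1/\sqrt n$ and constant accuracy, the count is thus $O(n)$ for logistic regression and $\tilde\Theta(n^{9/8})$ for the Cox model.

**Remark 2 (Consequence for 2SVRG).** Consider $K$ phases of 2SVRG, with $m$ steps per phase and $N_k$ Monte Carlo iterations per step in phase $k$. Each descent direction is one sum, whose weights are determined by the sampled indices and by inner products. If $mK\le cn/(\kappa^{7/4}\log^3n)$, worst-case accuracy $\frac1{10}$ therefore requires

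$$
nK+m\sum_{k\le K}(N_k+1)>c\,n\kappa^{1/4}\log^{-3/4}n .
$$

The linear rate of Achab et al. (2015, Theorem 4.1) allows $m=O(\kappa)$ and $K=O(\log n)$. These values meet the condition on $mK$ when $\kappa\le n^{1/3}$ and $n$ is large. For $\kappa$ polynomial in $n$, the chains must then cost $\tilde\Omega(\kappa^{1/4})$ passes, whatever proposal is built from earlier queries.

**Remark 3 (Scope).** Both theorems concern queries and not running time. Theorem 4.1 does not apply to methods that read most of the cohort individually. In particular, it does not cover 2SVRG with phases of length proportional to $n$, the setting of the experiments of Achab et al. We have not optimized the constants.

Theorem 4.1 rests on two propositions, both stated under its hypotheses. The first says that an accurate point identifies a distant column of path 1, up to a short list.

**Proposition 4.4.** *With probability at least $\frac45$, the cohort of Section 3.2 has features of norm at most $1$ and has the following property. For every $\frac1{10}$-optimal $\theta$, the set*

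$$
\mathcal L(\theta)=\{i\in[d]:\rho\theta_i\ge4T\ell\sqrt d\}
$$

*has at most $640L$ elements and contains $\sigma(1,T)$.*

The second says that such a list is hard to find.

**Proposition 4.5.** *Let $c_1=10^{-6}$. Suppose that a deterministic algorithm queries the rows of $Y$ with budget*

$$
Q\le c_1NT,\qquad S\le c_1N,\qquad A\le c_1\eta N/d,
$$

*and returns a set $\mathcal L$ of at most $640L$ columns. Then $\mathbb P(\sigma(1,T)\in\mathcal L)\le\frac15$.*

## 5 Conclusion

In ERM, a small sample removes the condition number from the number of passes. For the penalized Cox likelihood, even a sample of $cn$ patients leaves a factor $\kappa^{1/4}$, and a sketched proposal achieves this factor.

Our construction uses the $\ell_1$ term to neutralize the noise, so the optimal exponent for a pure ridge penalty remains open. By Theorem 4.2 it is at most $1/4$. We also do not know whether the allowance of sums in (2) can be enlarged substantially.

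## Appendix A. Proofs

In Sections A.1–A.4, $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in $\kappa$. We take $C$ large enough that $T\ge1$ and $\ell\ge47$. The definitions give

$$
\ell^3L^4\le4.1\cdot10^{-5}\kappa,\qquad 768\rho^2\ell\le d\le2000L\rho^2\ell\le9\kappa\ell\le N/2 . \tag{3}
$$

### A.1 Proof of Proposition 4.4

Put $u=\rho\theta/(2\sqrt d)$. The scores and the $\ell_1$ term become

$$
z_j=M_j^\top u+\frac{W_j^\top u}\rho,\qquad z_0=\frac{u_1}{4T\ell},\qquad \lambda\|\theta\|_1=\frac{\|u\|_1}{20\ell L^2}.
$$

The risk sets consist of all censored patients together with $1,2,\dots,N$ failing patients. Hence $f=\log N+\varphi(\Xi(u))$, where

$$
\Xi(u)=\frac1N\sum_{j=1}^Ne^{z_j-z_0},\qquad \varphi(\xi)=\frac1N\sum_{i=1}^N\log\Big(\frac iN+\xi\Big).
$$

For $\xi\ge0$ we have $\varphi'(\xi)\ge1/(1+\xi)$. Also $\varphi(1)-\varphi(0)=\frac1N\log\binom{2N}N\le\log4$.

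**A comparison point.** Let $u^\circ_{\sigma(1,t)}=(L-t)\ell/2$ for $0\le t\le L$, with all other coordinates zero, and let $\theta^\circ$ correspond to $u^\circ$. Since $L\ge32$,

$$
\|u^\circ\|_1\le\ell L^2/2,\qquad\|u^\circ\|^2\le\ell^2L^3/10 .
$$

By (3), $\|\theta^\circ\|^2\le800\ell^3L^4\le\kappa/20$. Thus $h(\theta^\circ)\le\frac1{40}+\frac1{40}$.

**The good event.** Let $\mathcal G$ be the event on which:

- (a) $\|W_j\|\le\frac32\sqrt d$ for all $j$;
- (b) $W_j^\top u^\circ/\rho\le\frac1{10}$ for all $j$;
- (c) $\|\sum_{j\le N}W_j\|_\infty\le2\sqrt{N\ell}$;
- (d) $\|\sum_{t\le T}W_{J(1,t)}\|_\infty\le2\sqrt{T\ell}$.

Given $\omega$, the variables in (b) are centered Gaussians of variance at most $1/(1000\ell)$. Gaussian tail bounds give

$$
\mathbb P(\mathcal G^c)\le Ne^{-d/8}+N^{-4}+4dN^{-2}=o(1).
$$

We work on $\mathcal G$. By (a) and (3), all features have norm at most $1$.

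At $u^\circ$ we have $z_0=4$. By (b), $z_j\le\frac\ell2+\frac1{10}$ on the $L$ rows of path 1, and $z_j\le\frac1{10}$ on the others. Therefore

$$
\Xi(u^\circ)\le e^{-3.9}\big(1+L/\sqrt N\big)\le0.05 .
$$

**Accurate points.** If $\theta$ is $\frac1{10}$-optimal, comparison with $\theta^\circ$ gives

$$
\varphi(\Xi(u))+h(\theta)\le\varphi(0.05)+0.15 .
$$

It follows that $h(\theta)\le\log4+0.15\le2$. The bound on $\varphi'$ also gives $1+\Xi(u)\le1.05\,e^{0.15}$. Hence

$$
\|u\|_1\le40\ell L^2,\qquad\Xi(u)\le0.22 . \tag{4}
$$

Let $\bar z=\frac1N\sum_{j=1}^Nz_j$. The column sums of $M$ lie in $[-1,1]$, so (c) and (4) give

$$
|\bar z|\le\frac{40\ell L^2}{N}\Big(1+\frac{2\sqrt{N\ell}}\rho\Big)=o(1).
$$

By Jensen's inequality, $\bar z-z_0\le\log0.22<-1.5$. Thus $z_0\ge1$.

By (4), every $z_j$ is at most $z_0+\ell$. Sum this inequality over the first $T$ links of path 1 and use (d):

$$
u_1-u_{\sigma(1,T)}\le T(z_0+\ell)+\frac{2\sqrt{T\ell}\cdot40\ell L^2}\rho\le T(z_0+\ell+46).
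$$

Since $u_1=4T\ell z_0$ and $z_0\ge1$, we obtain $u_{\sigma(1,T)}\ge T(3\ell-47)\ge2T\ell$. The set $\mathcal L(\theta)$ equals $\{i:u_i\ge2T\ell\}$, so it contains $\sigma(1,T)$. By (4), it has at most $40\ell L^2/(2T\ell)=640L$ elements. ∎

### A.2 Preliminaries to the proof of Proposition 4.5

Fix the algorithm. By appending inner products with $\theta=0$, we may assume that it makes exactly $\bar q=Q+S+A\le3c_1NT$ queries.

Each query consists of linear measurements of $Y$. An inner product measures $Y$ along $e_j\theta^\top$. A read measures it along the $d$ matrices $E_{ji}=e_je_i^\top$, $i\in[d]$. A sum measures it along the $d$ matrices $pe_i^\top$.

Let $V_q$ be the span of the measurement matrices of the first $q$ queries. Let $U_q\subseteq V_q$ be the span of those that come from inner products and reads. Write $\Pi$ for orthogonal projection. Call the entry $(j,i)$ *exposed at time $q$* if

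$$
\|\Pi_{U_q}E_{ji}\|^2>\eta\qquad\text{or}\qquad\|\Pi_{V_q}E_{ji}\|^2>2\eta .
$$

The set $\mathcal E_q$ of exposed entries increases with $q$. It is determined by the first $q-1$ answers, since these determine the first $q$ queries. We put $\mathcal E_0=\emptyset$ and $\mathcal E_\infty=\mathcal E_{\bar q}$.

**Lemma A.1.** *On every run:*

1. $|\mathcal E_\infty|\le Sd+(Q+Ad)/\eta$;
2. *for $q<q'\le\bar q$, at most $q'-q+Ad/\eta$ rows contain an entry of $\mathcal E_{q'}\setminus\mathcal E_q$.*

*Proof.* Call an exposed entry *direct* if it meets the first condition, and *indirect* otherwise. The nonnegative numbers $\|\Pi_{V_q}E_{ji}\|^2-\|\Pi_{U_q}E_{ji}\|^2$ sum to $\dim V_q-\dim U_q\le Ad$. At any time, there are therefore at most $Ad/\eta$ indirect entries.

The space $U_q$ is an orthogonal sum of subspaces, one supported on each row. For an unread row $j$, the sum $\sum_i\|\Pi_{U_q}E_{ji}\|^2$ is the dimension of its subspace, and these dimensions total at most $Q$. Unread rows thus contain at most $Q/\eta$ direct entries. Read rows contain at most $Sd$ entries. This proves the first claim.

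At most $q'-q$ rows receive an inner product or a read during $(q,q']$. In any other row, $\Pi_{U_{q'}}E_{ji}=\Pi_{U_q}E_{ji}$, so a newly exposed entry is indirect at time $q'$. This proves the second claim. ∎

For a fixed set $\mathcal K$ of entries, let $\tau(\mathcal K)$ be the first $q$ at which $\mathcal E_q$ meets $\mathcal K$, or $\infty$ if there is none. Let $\mathcal H(\mathcal K)$ be the list of answers to the queries $q<\tau(\mathcal K)$. This list determines $\tau(\mathcal K)$ and every $\mathcal E_q$ with $q\le\tau(\mathcal K)$. If $\tau(\mathcal K)=\infty$, it also determines the output.

Write $\mathbb E_M$ for expectation over $W$ when the input is $\rho M+W$.

**Lemma A.2.** *Let $M,M'$ be fixed matrices whose difference has at most four nonzero entries, each equal to $\pm1$ and located in $\mathcal K$. For every measurable $\phi$ with values in $[0,1]$,*

$$
\mathbb E_M\,\phi(\mathcal H(\mathcal K))\le2\,\mathbb E_{M'}\,\phi(\mathcal H(\mathcal K))+N^{-3}.
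$$

*Proof.* Apply Gram–Schmidt to the measurements made before $\tau(\mathcal K)$, skipping dependent ones. This gives orthonormal matrices $O_1,O_2,\dots$, and $\mathcal H(\mathcal K)$ is a function of the observations $\langle O_k,Y\rangle$. The earlier observations determine whether $O_k$ exists and what it is. Under $M$, the variable $\xi_k=\langle O_k,W\rangle$ is therefore standard Gaussian given the earlier observations.

Put $a_k=\rho\langle O_k,M-M'\rangle$. The log-likelihood ratio of the observations, for $M$ against $M'$, is

$$
\sum_ka_k\xi_k+\frac12\sum_ka_k^2 .
$$

No entry of $\mathcal K$ is exposed before $\tau(\mathcal K)$. So for $(j,i)\in\mathcal K$, the projection of $E_{ji}$ on the span of the $O_k$ has norm at most $\sqrt{2\eta}$. On every run, then,

$$
\sum_ka_k^2\le\rho^2\big(4\sqrt{2\eta}\big)^2=\frac1{24\ell}.
$$

The exponential martingale $\exp(t\sum a_k\xi_k-\frac{t^2}2\sum a_k^2)$, with $t=12\ell$, gives $\mathbb P_M(\sum a_k\xi_k>\frac12)\le e^{-3\ell}=N^{-3}$. Outside this event, the likelihood ratio is at most $e^{1/2+1/48}<2$. ∎

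We will compare path 1 with the decoy path 2. For $1\le t\le T$, define

$$
\mathcal C_t=\{\sigma(1,t-1),\sigma(2,t-1),\sigma(1,t),\sigma(2,t)\},\qquad\mathcal K_t=\{J(1,t),J(2,t)\}\times\mathcal C_t .
$$

For $1\le s\le T$, obtain $\omega^s$ from $\omega$ by exchanging $\sigma(1,t)$ with $\sigma(2,t)$ for all $t\ge s$, and $J(1,t)$ with $J(2,t)$ for all $t>s$.

**Lemma A.3.**

1. *Relabeling the paths $2,\dots,P$ preserves $M$ and the law of $\omega$.*
2. *The map $\omega\mapsto\omega^s$ preserves the law of $\omega$ and every $\mathcal K_t$. The matrices $M(\omega)$ and $M(\omega^s)$ satisfy the hypothesis of Lemma A.2 with $\mathcal K=\mathcal K_s$.*

*Proof.* Both operations are bijections of the finite set on which $\omega$ is uniform. The matrix $M$ does not depend on the labels of the paths. The exchanges only permute the rows and the columns that define each $\mathcal K_t$. For $t\ne s$, the two links at step $t$ keep their rows and endpoints. At step $s$ they exchange their final columns. This changes exactly the entries $\{J(1,s),J(2,s)\}\times\{\sigma(1,s),\sigma(2,s)\}$, each by $\pm1$. ∎

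### A.3 Proof of Proposition 4.5

Put $\tau_t=\tau(\mathcal K_t)$ and $\nu_t=\max_{s<t}\tau_s$, with $\nu_1=0$. For a column or set of columns $\mathcal C$, let $\chi_q(\mathcal C)$ be the fraction of the $N$ rows that have an entry of $\mathcal E_q$ in $\mathcal C$. Let $\alpha=1/200$.

Every $t\le T$ with $\tau_t<\infty$ is of at least one of three types:

- (I) $\chi_{\tau_t}(\mathcal C_t)\le2\alpha$;
- (II) $\chi_{\nu_t}(\mathcal C_t)>\alpha$;
- (III) $\chi_{\nu_t}(\mathcal C_t)\le\alpha$ and $\chi_{\tau_t}(\mathcal C_t)>2\alpha$.

Informally, the algorithm found the row by luck, guessed the columns in advance, or searched many rows after reaching the columns. We bound the three types in turn.

**Type I.** Condition on all of $\omega$ except the pair $(J(1,t),J(2,t))$. Let $M'$ be $M$ with these two rows set to zero. The matrix $M'$ does not depend on the pair, so neither does the run on $\rho M'+W$.

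In that run, take the last $q\le\bar q$ with $\chi_q(\mathcal C_t)\le2\alpha$, and let $\mathcal R$ be the set of rows counted by $\chi_q(\mathcal C_t)$. Type I requires $J(1,t)$ or $J(2,t)$ to lie in $\mathcal R$. Each is uniform on a set of at least $N/2$ rows, by (3), and $|\mathcal R|\le2\alpha N$. Under $M'$, the probability of type I is thus at most $8\alpha$.

For each value of the pair, the type I event is determined by $\mathcal H(\mathcal K_t)$. Apply Lemma A.2 and average:

$$
\mathbb P(t\text{ is of type I})\le16\alpha+N^{-3}. \tag{5}
$$

**Type II.** Let $\beta_r=\mathbb E\,\chi_\infty(\sigma(2,r))$. By Lemma A.3(1), $\beta_r$ is unchanged if path 2 is replaced by any other decoy. Average over the $P-1$ decoys, and use Lemma A.1(1) with $\eta(P-1)\ge1$:

$$
\sum_{r=0}^T\beta_r\le\frac{\mathbb E|\mathcal E_\infty|}{N(P-1)}\le\frac{2(L+1)S+Q+Ad}N\le68c_1T. \tag{6}
$$

Fix $t\ge2$ and $r\in\{t-1,t\}$. For $s<t$, let $\mathcal A_s$ be the event that $s$ is the smallest index with $\tau_s=\nu_t$. These events form a partition.

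For fixed $\omega$, the variable $\mathbf 1_{\mathcal A_s}\chi_{\tau_s}(\sigma(1,r))$ is a function of $\mathcal H(\mathcal K_s)$. Indeed, the sets $\mathcal E_q$ with $q\le\tau_s$ determine how each other $\tau_{s'}$ compares with $\tau_s$.

Apply Lemma A.2 to $M(\omega)$ and $M(\omega^s)$. The sets $\mathcal K_{s'}$ that define $\mathcal A_s$ are the same for $\omega$ and $\omega^s$. Since $r\ge s$, the column $\sigma(1,r)$ of $\omega$ belongs to path 2 in $\omega^s$. Averaging over $\omega$ and using Lemma A.3(2), we get

$$
\mathbb E\big[\mathbf 1_{\mathcal A_s}\chi_{\nu_t}(\sigma(1,r))\big]\le2\,\mathbb E\big[\mathbf 1_{\mathcal A_s}\chi_\infty(\sigma(2,r))\big]+N^{-3}.
$$

Summing over $s$ gives $\mathbb E\,\chi_{\nu_t}(\sigma(1,r))\le2\beta_r+TN^{-3}$. Adding the contributions of the four columns of $\mathcal C_t$,

$$
\mathbb E\,\chi_{\nu_t}(\mathcal C_t)\le3(\beta_{t-1}+\beta_t)+2TN^{-3}.
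$$

For $t=1$ the left side is zero. By (6) and Markov's inequality, the expected number of indices of type II is at most

$$
T\big(408c_1/\alpha+o(1)\big). \tag{7}
$$

**Type III.** Here $\nu_t<\tau_t<\infty$, and more than $\alpha N$ rows gain an exposed entry during $(\nu_t,\tau_t]$. Lemma A.1(2) gives

$$
\tau_t-\nu_t\ge\alpha N-Ad/\eta\ge\alpha N/2 .
$$

These intervals are disjoint, because $\nu_{t'}\ge\tau_t$ for $t'>t$. The number of indices of type III is therefore at most

$$
2\bar q/(\alpha N)\le6c_1T/\alpha. \tag{8}
$$

Combining (5), (7) and (8),

$$
\mathbb P(\tau_t<\infty\text{ for all }t\le T)\le\frac{\mathbb E\,\#\{t\le T:\tau_t<\infty\}}T\le16\alpha+\frac{414c_1}\alpha+o(1)\le0.17 .
$$

**The output.** Let $\mathcal B_s$ be the event that $s\le T$ is the smallest index with $\tau_s=\infty$. For fixed $\omega$, the event $\mathcal B_s\cap\{\sigma(1,T)\in\mathcal L\}$ is determined by $\mathcal H(\mathcal K_s)$. The same exchange argument gives

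$$
\mathbb P(\mathcal B_s,\ \sigma(1,T)\in\mathcal L)\le2\,\mathbb P(\mathcal B_s,\ \sigma(2,T)\in\mathcal L)+N^{-3}.
$$

The events $\mathcal B_s$ are disjoint. By Lemma A.3(1), $\mathbb P(\sigma(2,T)\in\mathcal L)\le640L/(P-1)=o(1)$. Summing over $s$, we conclude that

$$
\mathbb P(\sigma(1,T)\in\mathcal L)\le0.17+o(1)\le\tfrac15 .\qquad∎
$$

### A.4 Proof of Theorem 4.1

We have $T\ge(\kappa/\ell^3)^{1/4}/800$ and $d/\eta=O(\kappa^{7/4}\ell^{11/4})$. For small enough $c$, the budget (2) thus satisfies the conditions of Proposition 4.5. We enforce it on all inputs by stopping the algorithm if necessary. Since $x_0$ is known, each query on the cohort can be answered with at most one query of the same kind on $Y$.

Given the output $\hat\theta$, return $\mathcal L(\hat\theta)$ if it has at most $640L$ elements, and the empty set otherwise. Apply Proposition 4.5 to each value of the random seed. With the event $\mathcal G$ from the proof of Proposition 4.4,

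$$
\mathbb P\big(\mathcal G\text{ holds and }\hat\theta\text{ is }\tfrac1{10}\text{-optimal}\big)\le\tfrac15 .
$$

Since $\mathbb P(\mathcal G)\ge\frac45$, some cohort in $\mathcal G$ has success probability at most $\frac14$. ∎

### A.5 Proof of Theorem 4.2

We first study the *ideal run*, in which $j$ is drawn exactly from $\pi^i_{\theta_s}$, independently of $Z$. Put $\Gamma=2\gamma b_K$ and $\zeta=\Gamma^2/m$. Then $\|g_s\|\le\Gamma$ and $K\zeta\le B^2$. Since $\gamma\le\frac12$, we also have $b_K\le80B^2/\varepsilon$, and so

$$
K=O(\sqrt B\,\Lambda),\qquad mK=O(B^2\Lambda^2/\varepsilon^2). \tag{9}
$$

**One phase.** Condition on the start of phase $k$, and define

$$
H(w)=b_kf\big((1-\gamma)\tilde\theta^{k-1}+\gamma w\big),\qquad\psi(w)=\gamma b_kh(w)+\tfrac12\|w-v_0\|^2,\qquad\Psi=H+\psi .
$$

Given the past, $g_s$ has mean $\nabla H(\bar w_s)$. The point $w_s$ minimizes the $(m+s)$-strongly convex function $\psi+\frac{m+s-1}2\|\cdot-v_{s-1}\|^2$. For any $u$ in the domain of $h$, therefore,

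$$
\psi(w_s)-\psi(u)+\tfrac{m+s}2\|w_s-u\|^2\le\tfrac{m+s-1}2\|v_{s-1}-u\|^2 .
$$

The update of $v_s$ gives

$$
\langle g_s,w_s-u\rangle+\tfrac{m+s}2\|v_s-u\|^2=\tfrac{m+s}2\|w_s-u\|^2+\frac{\|g_s\|^2}{2(m+s)} .
$$

Since $w_s-u=(\bar w_s-u)+(s-1)(\bar w_s-\bar w_{s-1})$, convexity gives

$$
\langle\nabla H(\bar w_s),w_s-u\rangle\ge sH(\bar w_s)-(s-1)H(\bar w_{s-1})-H(u).
$$

Add the first two relations, take expectations, insert the third, and sum over the first $s$ steps. Using Jensen's inequality for $\psi$ and $\sum_{s\le4m}(m+s)^{-1}\le\log5<2$, we obtain

$$
s\,\mathbb E[\Psi(\bar w_s)-\Psi(u)]+\tfrac{m+s}2\,\mathbb E\|v_s-u\|^2\le\tfrac m2\|v_0-u\|^2+\Gamma^2 . \tag{10}
$$

**Accuracy.** Let $\Delta_k=\|\bar w_{4m}-v_0\|$ in phase $k$. By convexity and $(1-\gamma)b_k=b_{k-1}$,

$$
\Psi(\bar w_{4m})\ge b_kF(\tilde\theta^k)-b_{k-1}h(\tilde\theta^{k-1})+\tfrac12\Delta_k^2,
$$

$$
\Psi(\theta^*)\le b_{k-1}f(\tilde\theta^{k-1})+(b_k-b_{k-1})F(\theta^*)+\tfrac12\|v_0-\theta^*\|^2 .
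$$

Define $\Phi_k=b_k(F(\tilde\theta^k)-F(\theta^*))+\frac58\|\tilde v^k-\theta^*\|^2$. Take $u=\theta^*$ and $s=4m$ in (10), and divide by $4m$:

$$
\mathbb E\big[\Phi_k+\tfrac12\Delta_k^2\big]\le\Phi_{k-1}+\zeta/4 .
$$

Since $F(0)-F(\theta^*)\le\log n$, we have $\Phi_0\le\frac{13}8B^2$. Summing over the phases gives $\mathbb E\,\Phi_K+\frac12\sum_k\mathbb E\Delta_k^2\le2B^2$. Hence

$$
\mathbb EF(\tilde\theta^K)-F(\theta^*)\le\varepsilon/20,\qquad\sum_k\mathbb E\Delta_k^2\le4B^2 . \tag{11}
$$

**Number of anchors.** Condition again on the start of phase $k$. Let $w^*$ minimize the $1$-strongly convex function $\Psi$, and put $\Delta_k^*=\|w^*-v_0\|$. Taking $u=w^*$ in (10) gives

$$
\mathbb E\|v_s-w^*\|^2\le(\Delta_k^*)^2+2\zeta,\qquad\mathbb E\|\bar w_{4m}-w^*\|^2\le\tfrac14(\Delta_k^*)^2+\tfrac12\zeta .
$$

The second bound, with $(\Delta_k^*)^2\le2\Delta_k^2+2\|\bar w_{4m}-w^*\|^2$, gives $(\Delta_k^*)^2\le4\,\mathbb E\Delta_k^2+2\zeta$. By (11), $\sum_k\mathbb E(\Delta_k^*)^2\le18B^2$.

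The first bound, with $\|w_s-v_s\|\le\sqrt\zeta$, gives $\mathbb E\|w_s-w^*\|\le\Delta_k^*+3\sqrt\zeta$. The same estimate then holds for $\bar w_s$. Now $\theta_s-\theta_{s-1}=\gamma(w_s-\bar w_{s-1})/s$ for $s\ge2$. By Cauchy–Schwarz, the expected total distance travelled within the phases is at most

$$
2\gamma\log(4m)\sum_k\big(\mathbb E\Delta_k^*+3\sqrt\zeta\big)\le15\gamma B\sqrt K\log(4m)=O(B^{3/4}\Lambda^{3/2}).
$$

Except at the start of a phase, each new anchor requires a travelled distance of more than $B^{1/4}$. With (9), the expected number of anchors is $O(\sqrt B\,\Lambda^{3/2})$.

**The sampler.** For $0<\delta<1$, a chi-square variable $X$ with $d'$ degrees of freedom satisfies $\mathbb P(|X/d'-1|\ge\delta)\le2e^{-d'\delta^2/8}$ (Wainwright, 2019, Chapter 2). By polarization, for fixed $x$ and $v$,

$$
\mathbb P\big(|(Zx)^\top Zv-x^\top v|>\delta\|x\|\|v\|\big)\le4e^{-d'\delta^2/8}.
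$$

Call a step *accurate* if $|\hat z_j-x_j^\top\theta_s|\le1$ for all $j$. The points and anchors of the ideal run are independent of $Z$. Take $\delta=B^{-1/4}$ and a union bound over $n$ patients and $4mK$ steps. All steps of the ideal run are then accurate with probability at least $\frac{19}{20}$.

At an accurate step, the acceptance probability equals $\exp(x_j^\top\theta_s-\hat z_j-1)\in[e^{-2},1]$. Algorithm 2 therefore returns an exact draw from $\pi^i_{\theta_s}$, after at most $e^2$ trials on average. Given $Z$, the real and ideal runs can thus be coupled to agree until the first inaccurate step. The expected number of trials before that step is at most $4e^2mK$.

Apply Markov's inequality with factor $20$ to this number of trials, to the number of anchors in the ideal run, and to the error in (11). With probability at least $\frac45$, all three bounds hold and the two runs agree. The output is then $\varepsilon$-optimal. The algorithm has used at most $8mK$ reads, no sums, and

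$$
nd'+O(n\sqrt B\,\Lambda^{3/2})+O(mK)
$$

inner products. Since $d'=O(\sqrt B\,\Lambda)$, the result follows from (9). ∎
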